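# Message Passing for Vertex-disjoint Shortest Paths between Adversarial, Well-spaced Pairs in Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vertex-disjoint shortest paths with prescribed terminal pairs, a problem that is NP-hard in general. The network is a random $d$-regular graph ($d\ge3$) or digraph ($d\ge2$) of order $n$, with $d$ fixed and i.i.d. edge weights in $[0,1]$. After seeing it, an adversary chooses $k=\lfloor\alpha n/\ln n\rfloor$ pairs whose terminals are at least a large constant distance apart. Sum-product belief propagation (BP) determines a threshold $\alpha_c$ and a cost $C(\alpha)$. For fixed $0<\alpha\le\alpha_c$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm guided by BP. With high probability, for every choice of the adversary, it links at least $(1-\varepsilon)k$ pairs with total weight at most $(C(\alpha)+\varepsilon)n$. As $\varepsilon\to0$, neither $\alpha_c$ nor $C(\alpha)$ can be improved, even with unlimited computation.

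**Key words:** Belief propagation, Vertex-disjoint shortest paths, Random regular graph, Adversarial routing

## I. Introduction

Min-sum belief propagation (BP) is exact for bipartite matching [3], minimum cost flow [12] and a class of related linear programs [16], provided that the optimum is unique and integral. Dai, Guo, Gutin, Zhang and Zhang [6] studied BP for $k$ internally vertex-disjoint shortest paths and for versions with several sources and sinks. Their aim was to prove BP correct on an NP-hard problem. However, their integer programs do not prescribe which source is joined to which sink, and so they reduce to minimum cost flow; see Suurballe [17]. The problem becomes NP-hard when the pairing is prescribed [9], [14]. A polynomial algorithm for fixed $k$ in undirected graphs was given only recently [19].

On random graphs and expanders, the standard model lets an adversary choose the pairs after seeing the graph. Broder, Frieze, Suen and Upfal [5] treated random graphs above the connectivity threshold. Frieze and Zhao [10] treated edge-disjoint paths in random regular graphs of large degree. Draganić, Krivelevich and Nenadov [8] treated vertex-disjoint paths in strong spectral expanders. These algorithms link all pairs, under a local condition on the terminals in the vertex-disjoint case. The number of pairs they allow is optimal only up to a constant factor.

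De Bacco, Franz, Saad and Yeung [7] ran min-sum BP on random pairs in sparse random graphs. They observed numerically that the total length per vertex depends on $k\ln n/n$, and they left the feasibility threshold undetermined. Separately, Marinari and Monasson [15] computed the entropy of long cycles in random regular graphs by the cavity method, in agreement with rigorous results of Garmo [13]. We show that a weighted form of this entropy governs the adversarial problem.

### A. Our Contributions

Consider a random regular graph or digraph of fixed degree, with i.i.d. weights in $[0,1]$. We keep the factor graph of [6], which ignores the pairing, and run BP on it at inverse temperature $\beta$. Let $\Phi(\beta)$ be the resulting free energy per vertex, and put
$$\alpha_c=\Phi(0),\qquad C(\alpha)=\sup_{\beta>0}\frac{\alpha-\Phi(\beta)}{\beta}.\tag{1}$$
For $\alpha\le\alpha_c$, with high probability our algorithm links all but an $\varepsilon$-fraction of **every** well-spaced list of $\lfloor\alpha n/\ln n\rfloor$ pairs, with weight at most $(C(\alpha)+\varepsilon)n$. A lower bound that matches as $\varepsilon\to0$ holds for almost every pairing of any terminals. Thus BP gives the worst-case optimum, and well-spaced adversarial pairs are asymptotically no harder than random ones. For cubic graphs the threshold is $n/(2\log_2n)$ pairs, half of what typical distances alone would allow. We know of no earlier sharp constant in the adversarial model.

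The lower bound holds because a path system determines its pairing, which carries about $\ln n$ nats per pair. The algorithm must spend hardly more than this, and it has three ingredients.

- Each pair is linked by a route whose conditional probability, as computed by BP, is nearly $1/n$ or more. Such routes exist as long as a linear amount of entropy remains.
- The temperature is adjusted after every route, so that the weight budget is respected.
- Edges of the graph that are held back turn the adversary's pairs into random requests. This can be repeated often enough for a union bound over all lists, in the spirit of Adleman [1].

Unlike [5], [8], [10], we leave an $\varepsilon$-fraction of the pairs unlinked. The required spacing and the exponent of the running time depend on $\varepsilon$.

## II. Preliminaries

### A. Problem Statement

Throughout, $G$ is a uniformly random simple $d$-regular graph with $d\ge3$, or digraph with all in-degrees and out-degrees $d\ge2$. The weights $w_e$ are independent samples from a fixed distribution on $[0,1]$. In a digraph, paths and the cycles of a packing are directed. Distances, balls and the property of being a tree refer to the underlying undirected multigraph. We write *whp* for "with probability tending to one", and we count real arithmetic at unit cost.

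A *list* consists of pairs $(s_1,t_1),\dots,(s_k,t_k)$, where $k=\lfloor\alpha n/\ln n\rfloor$. It is *$r_0$-spaced* if its $2k$ terminals are at pairwise distance at least $r_0$. To *link* a set of pairs is to find vertex-disjoint paths from $s_i$ to $t_i$ for these pairs. We want to minimize the total weight of the paths. Some condition on the terminals is needed, since otherwise a constant fraction of the sources could be surrounded by other sources.

### B. Random regular graphs

We use the configuration model [18]. In the directed case, every vertex has $d$ tails and $d$ heads, and tails are paired with heads uniformly. In the undirected case, every vertex has $d$ half-edges, each regarded as both a tail and a head. Let $\Delta\in\{d,2d\}$ be the number of half-edges at a vertex. The outcome is simple with probability bounded away from zero, so it suffices to bound failure probabilities in this model.

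Suppose that at most $\Delta n$ half-edges are paired uniformly, and fix disjoint sets of $x$ tails and $x$ heads. Exposing $\lfloor x/2\rfloor$ of the tails in turn shows that the number of edges joining the two sets stochastically dominates
$$\mathrm{Bin}\big(\lfloor x/2\rfloor,\ x/(2\Delta n)\big).\tag{2}$$

**Lemma 2.1:** There is $h=h(d)>0$ such that the following hold whp, for any fixed $\zeta>0$ and $r$.

(a) Every vertex set $A$ has at least $h\min(|A|,n-|A|)$ out-neighbors outside $A$.

(b) Every set of $s\le n/\sqrt{\ln n}$ vertices spans at most $(1+\zeta)s$ edges.

(c) All but $o(n)$ balls of radius $r$ are trees.

*Proof:* For graphs, (a) follows from [4]. For digraphs, the expected number of $s$-sets with at most $i$ outgoing edges is at most
$$\binom ns\binom{ds}{i}^2\Big/\binom{dn}{ds-i}\le\binom{ds}{i}^2(s/n)^{s-i}.$$
With $i=\lfloor dhs\rfloor$ and $h$ small, the sum over $s\le n/2$ is $o(1)$. Larger sets are covered because every cut has equally many edges in both directions. The expected number of $s$-sets violating (b) is at most $\binom ns2^{\Delta s}O(s/n)^{(1+\zeta)s}$, which also sums to $o(1)$. Finally, the expected number of cycles of bounded length is $O(1)$. ■

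## III. Sum-Product BP Algorithm for Prescribed Pairs

### A. Factor graph and messages

Let $H$ be a spanning subgraph of $G$. A *packing* is a set $X\subseteq E(H)$ that forms vertex-disjoint paths and cycles. An *end* of $X$ is a vertex incident with exactly one edge of $X$.

Fix $\beta\ge0$ and $0\le\eta<1$. Each edge has a variable $x_e\in\{0,1\}$ with factor $z_e^{x_e}$, where $z_e=e^{-\beta w_e}$. Each vertex $v$ has a factor $\psi_v$. It equals $1$ if no edge at $v$ is chosen or if the chosen edges form a passage through $v$. It equals $\eta$ if exactly one edge is chosen, and $0$ otherwise. The partition function is
$$Z_H(\beta,\eta)=\sum_{X\text{ a packing}}\eta^{\mathrm{ends}(X)}e^{-\beta w(X)},\qquad 1\le Z_H\le2^{dn}.$$
Let $\mu_\beta$ be the corresponding probability measure. For a packing $\sigma$, let $\mu_\beta(\cdot\mid\sigma)$ be this measure conditioned on $\sigma\subseteq X$. For an edge set $B$, we write $\mu_\beta(B\mid\sigma)$ for the conditional probability that $B\subseteq X$.

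An edge $e\notin\sigma$ is *free* if $\sigma\cup\{e\}$ is a packing. For $\eta>0$, BP passes messages along the free edges $e=vv'$, starting from $m^0_{v\to e}=1$:
$$m^q_{e\to v}=z_e\,m^{q-1}_{v'\to e},\qquad m^q_{v\to e}=\frac{\sum_{x:x_e=1}\psi_v(x)\prod_{f\ne e}(m^q_{f\to v})^{x_f}}{\sum_{x:x_e=0}\psi_v(x)\prod_{f\ne e}(m^q_{f\to v})^{x_f}}.\tag{3}$$
Here $x$ ranges over the assignments to the free edges at $v$, and the edges of $\sigma$ count as chosen.

Let $B$ be a free edge or a path disjoint from $V(\sigma)$. Keep the factors of the vertices and edges of $B$. Treat every other free edge $f$ at a vertex $v$ of $B$ as a pendant edge of weight $m^r_{f\to v}$. The *belief* $b_\beta(B)$ after $r$ iterations is the probability that all edges of $B$ are chosen in this small model.

For $H=G$ and $\sigma=\emptyset$, the Bethe free energy at the fixed point of (3) is
$$\mathcal F(\beta,\eta)=\sum_v\ln\sum_x\psi_v(x)\prod_{e\ni v}m_{e\to v}^{x_e}-\sum_{e=vv'}\ln\Big(1+\frac{m_{e\to v}m_{e\to v'}}{z_e}\Big).\tag{4}$$
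Define $\Phi(\beta)=\lim_{\eta\to0}\lim_{n\to\infty}\mathcal F(\beta,\eta)/n$, with the inner limit in probability. Lemmas 4.1 and 4.2 justify this definition. They also give $\Phi(0)-\beta\le\Phi(\beta)\le\Phi(0)$, so $0\le C(\alpha)\le1$ for $\alpha\le\alpha_c$.

### B. Algorithm

Fix $0<\alpha\le\alpha_c$ and $0<\varepsilon<1$. Put $u=C(\alpha)+\varepsilon/2$ and $\kappa=\alpha\varepsilon/4$. Choose constants
$$\theta,\ p,\ c,\ \delta,\ \xi,\ 1/\ell,\ 1/L,\ \eta,\ \gamma,\ 1/r$$
in this order, each sufficiently small in terms of $d,\alpha,\varepsilon$ and its predecessors. Put $L^*=2^{\lceil3/\theta\rceil}L$.

**Relays and gates.** Start with a set $R$ of $N_0=\lfloor pn/\ell\rfloor$ fixed vertices, called roots. From each root in turn, grow an out-tree by exposing $\ell$ of its tails one at a time, stopping early if none remains. If an exposed edge reaches a vertex outside $R$, that vertex joins the tree and $R$. Otherwise the exposure *fails*. In a digraph, also grow an in-tree from each root in the same way. In a graph, one tree plays both roles.

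At the end, the unexposed tails of an out-tree are its *exits*, and the unexposed heads of an in-tree are its *entries*. A root with its trees is a *relay* if it has at least $\ell/2$ exits and at least $\ell/2$ entries. A relay contains a path from each entry to each exit. Let $N$ be the number of relays, and note that $|R|\le3pn$.

Mark each unexposed edge independently with probability $p$. Let $H$ consist of the unmarked edges with both ends outside $R$. An edge from an exit of a relay to an entry of a relay is a *gate* if it is marked, and a *link* otherwise. A vertex outside $R$ is an *in-port* of a relay if it receives an edge from one of the relay's exits. It is an *out-port* if it sends an edge to one of the entries. The algorithm looks at the far end of a gate only when it *opens* the gate.

**Access stage.** Run a lazy random walk from every source, and a lazy random walk on reversed edges from every sink, each for at most $(\ln\ln n)^2$ steps. A walk stops when it selects a half-edge of an unopened gate. A pair is *prepared* if both of its walks stop and neither meets any other walk. Repeat this experiment, at most $n^2$ times, until at least $(1-\varepsilon/2)k$ pairs are prepared. Let $F$ be the vertex set of their walks, so that $|F|=o(n)$.

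**Routes.** The algorithm keeps a packing $\sigma$, a length $\lambda$ and a set of *available* relays. A *block* is a path in $H$ that has between $\lambda$ and $2\lambda$ vertices, avoids $V(\sigma)\cup F$, and has a tree as its $r$-neighborhood in $H$.

A *route* from relay $a$ to relay $a'$ is a sequence of available relays and blocks that starts with $a$, ends with $a'$, and satisfies the following rules.

- Consecutive relays are joined by a link. Relays may repeat.
- Each block lies between two relays, and runs from an in-port of the first to an out-port of the second.
- There are $t\le\ln n$ blocks, at mutual distance more than $r$ in $H$, and at most $2t+3\ln\ln n$ occurrences of relays.

A route is *likely* if its blocks satisfy $\prod_B(b_\beta(B)/2)\ge n^{-1-\delta^2}$.

**Temperature.** Let $Z_\sigma(\beta)$ be the part of $Z_H(\beta,\eta)$ that comes from packings containing $\sigma$. Define the convex function
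$$g_\sigma(\beta)=\ln Z_\sigma(\beta)+\beta un+\delta^2n\beta^2.$$
The BP estimate of its derivative is $D(\beta)=un+2\delta^2n\beta-w(\sigma)-\sum_{e\text{ free}}w_eb_\beta(e)$. Given a closed interval $I$, we select $\beta\in I$ such that
$$D(\beta)(\beta'-\beta)\ge-\gamma n|\beta'-\beta|\quad\text{for all }\beta'\in I.\tag{5}$$
By Lemma 4.1, $D$ is $O(n)$-Lipschitz. So either an endpoint satisfies (5), or bisection finds a point that does.

**Algorithm 1** BP algorithm for prescribed pairs

1. Construct the relays, the marks and $H$.
2. For each $\beta_0\in\delta^2\mathbb Z\cap[0,2d/\varepsilon+1]$, put $I=[\beta_0-\delta,\beta_0+\delta]\cap[0,\infty)$, regard all gates as unopened, and perform $\lfloor cn/(4k)\rfloor$ *rounds* of Steps 3–6.
3. Run the access stage, and abandon this $\beta_0$ if it fails. Set $\sigma=\emptyset$ and $\lambda=L^*$. The available relays are those disjoint from $F$.
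4. Take in turn each prepared pair whose gates are still unopened. Open them, and let $a,a'$ be the relays at their far ends. Select $\beta$ by (5), and search exhaustively for a likely route from $a$ to $a'$.
5. If there is one, *accept* the pair. Add the blocks of the route to $\sigma$ and make its relays unavailable. If $\sigma$ now has more than $\theta n/\lambda$ blocks, halve $\lambda$.
6. End the round if $\lceil(1-\varepsilon)k\rceil$ pairs have been accepted. Shorten their source-to-sink walks to paths, and return these if their total weight is at most $(u+\varepsilon/2)n$.

Different accepted pairs use disjoint vertex sets. More than $\theta n/3$ new vertices join $\sigma$ before each halving, so $\lambda\ge L$ at all times. Hence $\sigma$ has at most $\theta n/\lambda\le n/L$ blocks. A route has $O(\ln n)$ terms, each with a bounded number of possible successors, so the running time is polynomial.

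### C. Results

In the following statements, $d$, the weight distribution and all real parameters are fixed, and $k=\lfloor\alpha n/\ln n\rfloor$.

**Theorem 3.1:** Let $0<\alpha\le\alpha_c$ and $0<\varepsilon<1$. There is $r_0=r_0(d,\varepsilon)$ such that the following holds whp over $G$, the weights and the random bits of Algorithm 1. For every $r_0$-spaced list of $k$ pairs, the algorithm links at least $(1-\varepsilon)k$ pairs in polynomial time, with total weight at most $(C(\alpha)+\varepsilon)n$.

**Theorem 3.2:** Let $0<\alpha'\le\alpha$ and $x<C(\alpha')$. Whp, for every choice of $k$ sources and $k$ sinks, at most an $e^{-\Omega(n)}$ fraction of the $k!$ pairings allow $\lfloor\alpha'n/\ln n\rfloor$ pairs to be linked with weight at most $xn$. If $\alpha'>\alpha_c$, this holds with no restriction on the weight.

The function $C$ is nondecreasing and lower semicontinuous, hence left-continuous. So the two theorems have the following consequence.

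**Corollary 3.3:** Let $W_\varepsilon$ be the maximum, over all $r_0(d,\varepsilon)$-spaced lists, of the least weight needed to link at least $(1-\varepsilon)k$ pairs. If $\alpha\le\alpha_c$, then whp
$$C((1-\varepsilon)\alpha)-\varepsilon\le W_\varepsilon/n\le C(\alpha)+\varepsilon,$$
and both bounds tend to $C(\alpha)$ as $\varepsilon\to0$. If $(1-\varepsilon)\alpha>\alpha_c$, then $W_\varepsilon=\infty$ whp.

## IV. Proof of Correctness and Convergence

We need six lemmas. The first follows the approach to correlation decay for matchings in [2]. In the second, expansion removes defects, as it does for permanents in [11].

**Lemma 4.1:** Fix $\eta>0$ and a bound on the length of $B$. The following hold uniformly in $H$, $\sigma$ and $z_e\in(0,1]$.

(a) The iteration (3) converges geometrically to a unique positive fixed point.

(b) The function $\beta\mapsto\ln b_\beta(B)$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $r$.

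(c) Suppose that the $r$-neighborhood of $B$ in $H$ is a tree. Let $\sigma'\supseteq\sigma$ be a packing whose additional edges are at distance more than $r$ from $B$. Then $\mu_\beta(B\mid\sigma')/b_\beta(B)\to1$ as $r\to\infty$.

*Proof:* Let $m_i$ be the messages entering $v$ along the free edges other than $e$, and let $S=\sum_im_i$. If $v$ is an end of $\sigma$, then $1/m_{v\to e}=\eta+S$. If $v\notin V(\sigma)$ and $G$ is undirected, then
$$\frac1{m_{v\to e}}=\frac\eta2+\frac{1-\eta^2/2}{\eta+S}+\frac12\sum_i\Big(\frac1{m_i}+\frac1{\eta+\sum_{j\ne i}m_j}\Big)^{-1}.$$
In the directed case, write $S=S_1+S_2$, where $S_1$ comes from the edges that can form a passage with $e$. Then
$$\frac1{m_{v\to e}}=\eta+S_2+\frac{1-\eta^2}{\eta+S_1}.$$

In each case $1/m_{v\to e}=\eta/2+Q$, where $Q$ is built from the $m_i$ and positive constants by sums, reciprocals and positive scalings. Hence $\ln Q$ is $1$-Lipschitz in $(\ln m_i)_i$ for the maximum norm. Also $1/M\le m_{v\to e}\le2/\eta$, where $M=(1+2/\eta)^\Delta/\eta$. The derivative of $\ln(\eta/2+Q)$ with respect to $\ln Q$ is therefore at most $1-\eta/(2M)$. So (3) is a contraction in logarithmic coordinates, which proves (a).

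Changing $\beta$ by $y$ changes each $\ln z_e$ by at most $|y|$. It therefore changes each $\ln m^q_{v\to e}$ by at most $2M|y|/\eta$. A belief is a ratio of polynomials of bounded degree with nonnegative coefficients, so (b) follows.

For (c), condition further on all edges outside the tree. The exact messages on the tree obey (3) within distance $r-2$ of $B$, and those leaving distance $r-1$ lie in $[1/M,2/\eta]$. By contraction, the exact and computed messages entering $B$ agree up to a factor tending to one. Now average over the conditioning. ■

We take $r$ so large that the ratio in (c) lies in $[1/2,2]$ for all blocks. By Lemma 2.1(c), we may also assume $|D-g_\sigma'|\le\gamma n$.

**Lemma 4.2:** (a) For fixed $\beta$ and $\eta>0$, both $\ln Z_G(\beta,\eta)/n$ and $\mathcal F(\beta,\eta)/n$ converge in probability to the same constant, which is nondecreasing in $\eta$.

(b) Given $\kappa,\beta_1>0$, there is $p_1>0$ such that whp every spanning subgraph $H$ missing at most $p_1n$ edges satisfies $\ln Z_H(\beta,0)\ge(\Phi(\beta)-\kappa)n$ for all $\beta\in[0,\beta_1]$.

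*Proof:* (a) Multiply all $z_e$ by $t\in(0,1]$. Then $t\,\partial_t\ln Z_G$ is the sum of the edge marginals. Expression (4) is stationary in the messages at the fixed point, so $t\,\partial_t\mathcal F$ is the sum of the fixed-point edge beliefs. Both sums are $O(tn)$, and both $\ln Z_G$ and $\mathcal F$ vanish as $t\to0$.

By Lemmas 4.1 and 2.1(c), all but $o(n)$ terms of either sum are approximated arbitrarily well by the same function of a weighted ball of bounded radius. Averages of such functions converge in probability, because disjoint balls have independent weights. Integration over $t$ proves convergence. Monotonicity in $\eta$ is inherited from $Z_G$.

(b) Choose $\eta_1$ so small that packings with more than $p_1n$ ends contribute at most $1/2$ to $Z_G(\beta,\eta_1)$. The other packings then contribute at least $e^{\Phi(\beta)n-o(n)}$. This is uniform on $[0,\beta_1]$, since $\ln Z_G$ is $n$-Lipschitz in $\beta$. It suffices to turn each of them into a packing of $H$ without ends by changing $O(\sqrt{p_1})n$ edges. For small $p_1$, the multiplicity of this map and the change of weight together cost a factor of at most $e^{\kappa n/2}$.

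Delete the edges outside $H$, and orient the components if $G$ is undirected. Let $\pi(v)$ be the successor of $v$, with $\pi(v)=v$ for isolated vertices. This is an injection defined on all but $O(p_1n)$ vertices.

Consider the permutations that map each $v$ to itself or to an out-neighbor in $H$; the identity is one. Assigning $v'$ to $v$ costs $0$ if $v'=\pi(v)$, and $1$ otherwise. Let $\pi'$ have minimum cost. By duality for the assignment problem, there are integer functions $y,y'$ such that $y'(v')-y(v)$ is at most the cost of each allowed assignment, with equality on $\pi'$.

Put $A_i=\{y\le i\}$ and $A_i'=\{y'\le i\}$. The cost paid at the vertices with $y=i$ is $|A_i|-|A_i'|$. This is $O(p_1n)$, because $\pi$ maps its domain within $A_i$ into $A_i'$. Moreover, $A_{i+1}'$ contains $A_i$ and its out-neighbors in $H$. Hence
$$|A_{i+1}|\ge|A'_{i+1}|\ge|A_i|+h\min(|A_i|,n-|A_i|)-p_1n.$$
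So only $O(1/\sqrt{p_1})$ levels $i$ satisfy $\sqrt{p_1}\le|A_i|/n\le1-\sqrt{p_1}$. With one exception, the other levels together contain at most $2\sqrt{p_1}\,n$ vertices. The total cost is therefore $O(\sqrt{p_1})n$.

Take the cycles of $\pi'$, omitting fixed points and, in the undirected case, cycles of length two. Each omitted cycle of length two has positive cost. This gives the required packing. ■

Call a packing $X$ of $H$ *bad* if one of the following holds.

- It has more than $n/(L^*)^2$ ends.
- There are a set $U$ of at least $\theta^2n$ vertices, formed by at most $n/L$ disjoint subpaths of $X$, and a family $\mathcal Y$ of at least $N/2$ relays, such that $U$ contains no in-port of $\mathcal Y$ or contains no out-port of $\mathcal Y$.

**Lemma 4.3:** The following hold whp.

(a) There are at least $N_0/2$ relays and at least $cn$ gates.

(b) Any two disjoint families of at least $\xi N$ relays have a link from the first to the second.

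(c) For every $\beta_0$ in Step 2, $\mu_{\beta_0}(X\text{ is bad})\le e^{-cn}$.

*Proof:* Each exposure fails with conditional probability $O(p)$. A success increases the number of unexposed tails of the growing out-tree by at least one, and a failure decreases it by at most two. So a tree whose root has not been hit completes its $\ell$ exposures with conditional probability $1-O(p)$. The same holds for in-trees.

Whp, only $O(p)N_0$ roots are hit and only $O(p)\ell N_0$ exposures fail. A completed out-tree with fewer than $\ell/2$ exits is involved in at least $\ell/6$ failures, and similarly for entries. Thus $N\ge(1-O(p))N_0$.

The remaining half-edges are uniformly paired. By (2), there are whp $\Omega(p^3n)$ gates, which proves (a). Two fixed families violate (b) with probability $e^{-\Omega(\xi^2p^2n)}$. There are at most $4^{n/\ell}$ choices of families, so (b) follows.

For (c), packings with too many ends have probability at most $2^{dn}\eta^{n/(L^*)^2}\le e^{-n}$. For the second condition, sample $X$ from $\mu_{\beta_0}$ together with the graph and the marks. Let $e\notin X$ be an edge not exposed in the construction of the relays. Given $G$, $w$, $X$ and all other marks, the odds that $e$ is marked are
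$$\frac p{1-p}\cdot\frac{Z_H\text{ when }e\text{ is unmarked}}{Z_H\text{ when }e\text{ is marked}}\ge\frac p{1-p}.$$
Hence, given $G,w,X$, the marks on these edges dominate independent marks of probability $p$.

Every vertex of $U$ has a tail and a head unused by $X$. Every $\mathcal Y$ has $\Omega(pn)$ exits and entries. So, except with probability $e^{-c_1n}$, each of these four sets contains at least $c_1n$ marked half-edges, where $c_1=c_1(d,\theta,p)>0$. Given $X$, the number of choices of $(U,\mathcal Y)$ is at most
$$2^{n/\ell}\Big(\sum_{i\le n/L}\binom ni\Big)^2.\tag{6}$$

Now condition instead on $X$, the unmarked edges with their weights, and the set of marked half-edges. The marked half-edges are then uniformly paired. By (2), a choice $(U,\mathcal Y)$ with enough marked half-edges lacks one of the two kinds of port with probability at most $e^{-c_2n}$, where $c_2=c_2(d,\theta,p)>0$.

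The exponential rate of (6) tends to zero as $\ell,L\to\infty$. Two union bounds therefore give $\mathbb E\,\mu_{\beta_0}(X\text{ is bad})\le e^{-2cn}$, conditionally on the construction of at least $N_0/2$ relays. Markov's inequality gives (c). ■

A round opens at most $2k$ gates, so at least $cn/2$ gates always remain unopened.

**Lemma 4.4:** Suppose that $G$ satisfies Lemma 2.1(a), at least $cn/2$ gates are unopened, and $r_0(d,\varepsilon)$ is large. For an $r_0$-spaced list, the access stage fails with probability at most $2^{-n^2}$.

*Proof:* The lazy walk has a doubly stochastic matrix $P=(\mathrm{Id}+P_0)/2$, and $\|Pf\|^2\le(\|f\|^2+\langle f,P_0f\rangle)/2$. By Cheeger's inequality for the underlying graph, $P$ and its transpose have norm at most $\rho=\rho(d)<1$ on vectors of sum zero.

Continue all walks without stopping, and let $f_i(v)$ be the expected number of walks at $v$ at time $i$. Then $\|f_i\|\le2\sqrt k\,(\rho^i+\sqrt{k/n})$. Distinct walks can visit a common vertex at times $i$ and $j$ only if $i+j\ge r_0$. So the expected number of walks that meet another walk is at most
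$$\sum_{\substack{i,j\le(\ln\ln n)^2\\ i+j\ge r_0}}\|f_i\|\,\|f_j\|\le4k\sum_{i+j\ge r_0}\rho^{i+j}+o(k)\le\varepsilon k/5.$$

Choose $t=O(\ln\ln n)$ with $n\rho^t=o(k)$. Let $f$ be the expected occupation vector of the source walks that have not yet stopped. Its entries are at most one, so $fP^t$ is within $\ell_1$-distance $n\rho^t$ of a constant vector. A constant fraction of the vertices carry the tail of an unopened gate. Thus every $t+1$ steps stop a constant fraction of the remaining mass, up to an error $o(k)$.

The number of such periods tends to infinity, so only $o(k)$ source walks fail to stop in expectation. The same holds for sinks. By Markov's inequality, each experiment succeeds with probability at least $1/2$. ■

Let $G^\circ$ be $G$ without its gates, and let $\mathcal G$ consist of $G^\circ$ with its weights, relays and marks. Given $\mathcal G$, the gate half-edges are uniformly paired. Hence each newly opened gate leads to any given half-edge with conditional probability $O(1/(cn))$.

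The following properties depend only on $\mathcal G$, and they hold whp when $G$ is simple.

- $G^\circ$ is simple and satisfies Lemma 2.1(b) and (c).
- The conclusions of Lemma 4.3 hold.
- $\ln Z_H(\beta,\eta)\ge(\Phi(\beta)-\kappa)n$ for $0\le\beta\le2d/\varepsilon+2$.

Fix such a $\mathcal G$. Since $g_\emptyset(0)\le dn$ and $g_\emptyset(\beta)\ge\beta\varepsilon n/2$, the minimum of $g_\emptyset$ on $[0,\infty)$ is attained in $[0,2d/\varepsilon]$. From now on, $\beta_0$ is a grid point nearest to the minimizer. Write $g_\sigma^*=\min_Ig_\sigma$. Since $\Phi(\beta)+\beta u\ge\alpha$ by (1), we have
$$g_\emptyset^*\ge(\alpha-\kappa)n,\qquad g_\emptyset(\beta_0)\le g_\emptyset^*+O(\delta^2)n.\tag{7}$$

Call a state $\sigma$ *sound* if, at the selected $\beta$, the following hold.

- $w(\sigma)\le(u+\varepsilon/4)n$.
- The entropy of $\mu_\beta(\cdot\mid\sigma)$ is at least $\kappa n$.
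- $\mu_\beta(X\text{ is bad}\mid\sigma)\le e^{-cn/2}$.

**Lemma 4.5:** Given the history up to the end of an access stage, all states of that round are sound with probability at least $1-2e^{-\delta^2n/2}$.

*Proof:* We first show that, after $j$ accepted pairs,
$$g^*_\sigma\ge g^*_\emptyset-(1+2\delta^2)j\ln n.\tag{8}$$
Suppose that a likely route changes $\sigma$ to $\sigma'$. Apply Lemma 4.1(c) to its blocks in turn, and then Lemma 4.1(b). For every $\beta'\in I$ this gives
$$g_{\sigma'}(\beta')\ge g_\sigma(\beta')-(1+\delta^2)\ln n-\Lambda|\beta'-\beta|\ln n.$$
If $|\beta'-\beta|\le\delta^2/\Lambda$, the right side is at least $g^*_\sigma-(1+2\delta^2)\ln n$. Otherwise, (5) and $3\gamma\le\delta^4/\Lambda$ give
$$g_\sigma(\beta')\ge g_\sigma(\beta)-2\gamma n|\beta'-\beta|+\delta^2n|\beta'-\beta|^2\ge g_\sigma^*+\gamma n|\beta'-\beta|.$$
The same bound follows, because $\gamma n\ge\Lambda\ln n$. This proves (8).

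Next we bound the probability of $\sigma$ from above. The *record* of a state consists of $\sigma$, the set of at most $4n/L$ edges joining consecutive terms of its routes, the set of first relays, and the set of last relays. Different routes are disjoint, so a record determines the $j$ pairs $(a,a')$ that it serves. Since $\sigma$ consists of at most $n/L$ paths, a fixed packing $X$ contains $\sigma$ for at most $e^{\delta^2n/2}$ possible records.

The probability that $j$ specified pairs of relays all arise in Step 4 is at most $k^jO(1/n)^{2j}\le n^{-j}$. Hence, for any fixed family $\mathcal X$ of packings,
$$\mathbb E\sum_{\text{records that occur}}n^j\,\mu_{\beta_0}(\sigma\subseteq X,\ X\in\mathcal X)\le e^{\delta^2n/2}\mu_{\beta_0}(\mathcal X).$$
Apply Markov's inequality to the family of all packings and to the family of bad packings. With the stated probability, every state satisfies
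$$\mu_{\beta_0}(\sigma\subseteq X)\le n^{-j}e^{\delta^2n},\qquad\mu_{\beta_0}(\sigma\subseteq X,\ X\text{ bad})\le n^{-j}e^{\delta^2n-cn}.\tag{9}$$

Now $\ln\mu_{\beta_0}(\sigma\subseteq X)=g_\sigma(\beta_0)-g_\emptyset(\beta_0)$. By (7) and (8), this is at least $-j\ln n-O(\delta^2)n$. So $\mu_{\beta_0}(X\text{ bad}\mid\sigma)\le e^{-cn+O(\delta^2)n}$. Passing from $\beta_0$ to $\beta$ costs a factor of at most $e^{\delta n}$, since $0\le w(X)\le n$. This proves the third condition.

By (7)–(9), we also have $g_\sigma(\beta_0)-g_\sigma^*=O(\delta^2)n$. Rule (5) gives $g_\sigma'(\beta)\ge-2\gamma n$ unless $\beta=\beta_0+\delta$. In that case convexity gives $g_\sigma'(\beta)\ge(g_\sigma(\beta)-g_\sigma(\beta_0))/\delta$. Thus always $g'_\sigma(\beta)\ge-O(\delta)n$. Symmetrically, $g'_\sigma(\beta)\le O(\delta)n$ unless $\beta=0$.

Let $\bar w$ be the mean of $w(X)$ under $\mu_\beta(\cdot\mid\sigma)$. Then
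$$w(\sigma)\le\bar w=un+2\delta^2n\beta-g_\sigma'(\beta)\le(u+\varepsilon/4)n.$$
Since $\eta<1$, the entropy is at least $\ln Z_\sigma(\beta)+\beta\bar w\ge g_\sigma(\beta)-\beta g'_\sigma(\beta)$. By (7), (8) and $j\le\lceil(1-\varepsilon)k\rceil$, this is at least
$$\big(\alpha-\kappa-(1-\varepsilon)\alpha-O(\delta/\varepsilon)\big)n\ge\kappa n.\qquad■$$

The next lemma is the key step. It turns remaining entropy into routes.

**Lemma 4.6:** In a sound state, all but $2\xi N$ relays have likely routes to all but $2\xi N$ relays.

*Proof:* Write $\nu=\mu_\beta(\cdot\mid\sigma)$. Call a block *light* if $\nu(B)\le e^{-\theta\lambda}$, and *heavy* otherwise. The *mass* of a set of blocks is the sum of their probabilities $\nu(B)$.

*Step 1. For every family $\mathcal Y$ of at least $N/2$ relays, the light blocks from in-ports of $\mathcal Y$ to out-ports of $\mathcal Y$ have mass at least $\theta^2n/\lambda$.*

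Let $X\supseteq\sigma$ be a packing that is not bad. By Lemma 2.1(c), it has $o(n)$ cycles. Delete $V(\sigma)$, $F$, the $o(n)$ vertices whose $(2L^*+r)$-ball is not a tree, and one edge of each remaining cycle. At most $2\theta n/\lambda$ paths remain. Cut them into pieces of exactly $2\lambda$ vertices, discarding at most $4\theta n$ vertices.

Fewer than $\theta n/\lambda$ pieces lack an in-port of $\mathcal Y$ among their first $\lceil\theta\lambda\rceil$ vertices. Otherwise these initial segments would show that $X$ is bad. The same holds for out-ports and final segments. Discard these pieces, and trim each other piece to a block between two such ports. The resulting blocks cover all but $O(\theta)n$ edges of $X\setminus\sigma$.

Suppose that fewer than $\theta n/\lambda$ of them are light. Then $X$ is specified by $O(\theta)n$ edges and at most $n/\lambda$ heavy blocks. A packing contains at most $4\lambda n$ blocks, so there are at most $4\lambda ne^{\theta\lambda}$ heavy blocks. The number of such $X$ is therefore at most
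$$e^{O(\theta\ln(1/\theta))n}\big(4e\lambda^2e^{\theta\lambda}\big)^{n/\lambda}\le e^{\kappa n/2}.$$
The entropy of $\nu$ is at least $\kappa n$, and there are at most $2^{dn}$ packings. So $X$ lies outside this family with probability at least $\kappa/(3d)$. Since bad packings are negligible, $X$ contains at least $\theta n/\lambda$ of the required light blocks with probability at least $\kappa/(4d)\ge\theta$. This proves Step 1.

*Step 2. A family of relays from which routes can always continue.*

Put $K_0=\Delta^{3L^*+r+1}$ and $\zeta=1/(24L^*K_0^2)$. Discard the unavailable relays, and those containing a vertex whose $(1/\zeta)$-ball in $G^\circ$ is not a tree. At most $2n/L+o(n)\le\xi N$ relays are discarded.

We prune the rest in a standard way; compare [8, Lemma 3.1]. In the digraph of links on the remaining relays, take a largest family $\mathcal S_0$ of size at most $2\xi N$ that has at most $|\mathcal S_0|$ external out-neighbors. Lemma 4.3(b) forces $|\mathcal S_0|<\xi N$. Delete it, and call the result $\mathcal K$. By maximality, every nonempty $\mathcal S\subseteq\mathcal K$ of size at most $\xi N$ has more than $|\mathcal S|$ out-neighbors in $\mathcal K\setminus\mathcal S$.

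Start with $\mathcal A=\mathcal K$. For $a\in\mathcal A$, let $\mathcal B(a)$ consist of the light blocks from an in-port of $a$ to an out-port of a relay of $\mathcal K$ that has a link to another relay of $\mathcal A$. While some $\mathcal B(a)$ has mass less than $\theta^2/\lambda$, delete $a$ from $\mathcal A$.

Suppose that $|\mathcal A|$ falls to $\lceil\xi N\rceil$. By Lemma 4.3(b), the relays of $\mathcal K\setminus\mathcal A$ with a link into $\mathcal A$ form a family $\mathcal Y$ of size at least $N/2$. Every light block from $\mathcal Y$ to $\mathcal Y$ belonged to some $\mathcal B(a)$ when $a$ was deleted. Their mass is thus less than $N\theta^2/\lambda$, contrary to Step 1. So the process ends with $|\mathcal A|\ge\xi N$.

Fix $a\in\mathcal A$. There are $O(\ell\Delta^{2\lambda})$ blocks in $\mathcal B(a)$, so those with $\nu(B)<\Delta^{-3\lambda}$ have mass at most $\theta^2/(2\lambda)$. Group the others by $\lceil-\ln\nu(B)\rceil$, which takes at most $\lambda^2$ values. We obtain an integer $i(a)\ge\theta\lambda$ and a set $\mathcal B'(a)\subseteq\mathcal B(a)$ with
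$$|\mathcal B'(a)|\ge e^{i(a)}/\lambda^4,\qquad\nu(B)\ge e^{-i(a)}\quad\text{for }B\in\mathcal B'(a).\tag{10}$$

*Step 3. Growth of a tree of routes.*

Fix a vertex $x_0$ carrying an entry of a relay in $\mathcal A$. We grow a tree $T\subseteq G^\circ$ rooted at $x_0$, with a set $S$ of leaves called *tips*. Initially both consist of $x_0$. Every later tip is the head of a link into a relay of $\mathcal A$.

For a tip $x$ in relay $a$ and a block $B\in\mathcal B'(a)$, fix an *extension*. This is a walk from $x$ through $a$, along $B$, through a relay of $\mathcal K$, and over a link into $\mathcal A$. It has at most $3\lambda$ edges. It never backtracks, and it does not start with the edge by which $T$ enters $x$.

Suppose that $|S|<n/\ln n$ and $|V(T)|\le6\lambda|S|$. Let $W$ be the set of vertices within distance $3\lambda+r$ of $T$ in $G^\circ$. Then $|W|\le6\lambda K_0|S|$. Extend $T$ to a spanning tree $T'$ of $G^\circ[W]$.

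At most $2\zeta|W|$ edges of $G^\circ[W]$ lie outside $T'$. For $|W|\ge1/\zeta$ this follows from Lemma 2.1(b), and otherwise $G^\circ[W]$ is a tree by the choice of $x_0$. Call a tip *clean* if its $(3\lambda+r)$-ball spans none of these edges. At most $2\zeta|W|K_0\le|S|/2$ tips are not clean.

An extension from a clean tip $x$ is a non-backtracking walk in $T'$ that starts away from the root. It therefore descends in $T'$, and this has two consequences.

- Extensions end at distinct vertices, none an ancestor of another. For different tips this holds because tips are leaves of $T$. For a single tip it holds because $B$ is the only maximal stretch of its extension outside $R$.
- The block $B$ is at distance more than $r$ in $H$ from all blocks between $x_0$ and $x$. A path of length at most $r$ joining them would lie in $T'$, and so would pass through $x\in R$.

At least $|S|/(2\lambda^2)$ clean tips share a value $i=i(a)$. Add all their extensions to $T$, and take the endpoints as the new tips. By (10), the number of tips is multiplied by at least $e^i/\lambda^7\ge2$. The bound $|V(T)|\le6\lambda|S|$ is preserved.

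Stop when $|S|\ge n/\ln n$, and let $i_1,\dots,i_t$ be the values used. Since $|S|\le n$ and each value is at least $\theta\lambda$,
$$\sum_qi_q\le\frac{\ln n}{1-7\ln\lambda/(\theta\lambda)},\qquad t\le\frac1{\theta\lambda}\sum_qi_q.$$
For large $L$, we have $t\le\ln n$, and the blocks leading to any tip satisfy
$$\prod_B\big(b_\beta(B)/2\big)\ge4^{-t}e^{-\sum_qi_q}\ge n^{-1-\delta^2}.$$

*Step 4. Completing the routes.*

The tips lie in at least $n/((2\ell+1)\ln n)$ relays of $\mathcal K$. By the expansion of $\mathcal K$, at most $2\ln\ln n$ further links reach at least $\xi N$ relays. By Lemma 4.3(b), at most one more link reaches all but $\xi N$ relays. Likewise, all but $\xi N$ relays belong to $\mathcal A$ or have a link into $\mathcal A$. Excluding the at most $\xi N$ unavailable relays at either end proves the lemma. ■

*Proof of Theorem 3.1:* Fix $\mathcal G$ and $\beta_0$ as above, and fix an $r_0$-spaced list. Consider a round whose access stage succeeds.

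While the state is sound, call an opening *unlucky* if it leads to an exceptional relay of Lemma 4.6. For the sink's gate, the exceptional set is the one belonging to the source's relay. If the source's opening was already unlucky, use the set of unavailable relays instead. All these sets contain the unavailable relays, and each carries $O(\xi n)$ half-edges. So every opening is unlucky with conditional probability $O(\xi/c)$.

A prepared pair is accepted unless one of its openings is unlucky or one of its gates was opened earlier in the round. In the latter case, the earlier opening led to a relay meeting $F$, and so it was unlucky. Each unlucky opening therefore costs at most two pairs.

If all states are sound and the round accepts too few pairs, then at least $\varepsilon k/4$ of at most $2k$ openings are unlucky. Together with Lemma 4.5, this shows that the round meets an unsound state or accepts too few pairs with conditional probability at most
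$$4^k\,O(\xi/c)^{\varepsilon k/4}+2e^{-\delta^2n/2}\le\xi^{\varepsilon k/5}.$$
Otherwise its paths use only $\sigma$, edges incident with $R$, and the access walks. Their weight is at most $(u+\varepsilon/4+O(p)+o(1))n$, so they are returned.

There are at least $cn/(5k)$ rounds. The probability that all of them fail after successful access stages is at most $\xi^{\varepsilon cn/25}\le e^{-3\alpha n}$. When $G$ satisfies Lemma 2.1(a), some access stage fails with probability at most $n2^{-n^2}$. There are at most $n^{2k}\le e^{2\alpha n}$ lists, and a union bound completes the proof. ■

*Proof of Theorem 3.2:* Put $j=\lfloor\alpha'n/\ln n\rfloor$. A system of $j$ paths is a packing with $2j$ ends. So at most $\eta^{-2j}e^{\beta xn}Z_G(\beta,\eta)$ such systems have weight at most $xn$.

Each system determines its pairs. It is therefore compatible with at most a fraction $(k-j)!/k!\le(e/k)^j=e^{-\alpha'n+o(n)}$ of the pairings. Choose $\beta$ with $\Phi(\beta)+\beta x<\alpha'$, and then choose $\eta$ small. By Lemma 4.2(a), the product of the two bounds is $e^{-\Omega(n)}$, for all terminal sets at once.

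If $\alpha'>\alpha_c$, then $C(\alpha')=\infty$, and we may take $x=1$. ■

## V. Extensions

### A. The version with unit weights

Put $(\tau,\omega)=(d-1,d/2)$ for graphs and $(\tau,\omega)=(d,d)$ for digraphs.

**Corollary 5.1:** For every weight distribution on $[0,1]$,
$$\alpha_c=\omega\ln\tau-(\omega-1)\ln(d+1).$$
For unit weights and $0<\alpha\le\alpha_c$, the value $C(\alpha)$ is the unique $x\in[0,d/(d+1)]$ satisfying
$$s(x):=x\ln\tau+(\omega-x)\ln(1-x/\omega)-(1-x)\ln(1-x)=\alpha.$$

*Proof:* Take unit weights and put $z=e^{-\beta}$. By Lemma 4.1(a), all fixed-point messages $m_{e\to v}$ have a common value $m$. It satisfies
$$1+\eta(\Delta-1)m+(\omega-1)\tau m^2=z\tau+z\eta/m.$$
As $\eta\to0$, it follows that $(\omega-1)\tau m^2\to\max(z\tau-1,0)$. By (4), $\Phi(\beta)=0$ for $z\tau\le1$, and otherwise
$$\Phi(\beta)=\omega\ln(z\tau)-(\omega-1)\ln\frac{\omega z\tau-1}{\omega-1}.$$
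The case $\beta=0$ does not involve the weights and gives $\alpha_c$. The function $s$ is strictly concave, with its maximum at $d/(d+1)$. Differentiation shows that $\Phi(\beta)=\max_{0\le x\le1}(s(x)-\beta x)$. Now apply (1). ■

For graphs, $s$ is the cycle entropy of [13], [15]. Thus, near the threshold, a worst-case list requires paths through about a fraction $d/(d+1)$ of the vertices.

### B. The version with random pairs

For a uniformly random list, whp only $o(k)$ pairs violate the spacing condition. Replace them by well-spaced dummy pairs and run Algorithm 1. For $\alpha\le\alpha_c$, whp this links $(1-\varepsilon-o(1))k$ of the original pairs. By Theorem 3.2, the weight exceeds the minimum for that many pairs by at most
$$\big(C(\alpha)-C((1-\varepsilon)\alpha)+\varepsilon+o(1)\big)n.$$
The algorithm is therefore an additive approximation scheme on random instances.

## VI. Conclusions

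On random regular graphs and digraphs of fixed degree with i.i.d. weights in $[0,1]$, sum-product BP determines both the threshold and the worst-case weight for linking almost all pairs of a well-spaced list. It also guides a polynomial-time algorithm that attains these values to any fixed accuracy. The messages carry no commodity labels, since the pairing enters the optimum only through its entropy. We have not shown that the last $\varepsilon k$ pairs can be linked as well, or that the weights may also be chosen by the adversary. Both questions remain open.
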